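# The cost of removing the position reference from string stable integral control of vehicle platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the disturbance string stability obtained by Silva, Donaire, McFadyen and Ford survives when the vehicles receive the reference speed but not the reference position. We consider $N$ double integrators under time-invariant, possibly nonlinear and non-identical controllers with bounded gains. Each controller has one integrator, which is not communicated. It is driven by local speeds and, through an odd monotone coupling, by the two adjacent gaps.

If initial errors must decay with time constant and overshoot at most $N^p$, $p\ge3$, the best peak gain from disturbances to tracking errors is of order $1+\log N/\log p$. A bound independent of $N$, linear or not, is attainable if and only if the convergence time may grow like $\exp(N^\alpha)$ for some $\alpha>0$. In contrast, if every second vehicle measures one more gap, gain $23$ is attained with time constant $11N^6$.

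## 1 Introduction

A platoon is string stable when its errors admit bounds that do not depend on the number of vehicles [15]. Disturbance string stability (DSS) asks for such bounds on peak errors when every vehicle is disturbed [2]. Sufficient conditions for DSS were given in [9]. Silva, Donaire, McFadyen and Ford [14] added one integrator per vehicle, so that constant disturbances are also rejected. Their design supplies the position and speed of a reference to all vehicles, and they leave open what can be achieved without global information.

The answer depends on which measurements remain. With constant spacing and relative measurements only, string stability fails for identical linear controllers [13]. It also fails for identical nonlinear discrete-time controllers with local communication [4]. These results do not apply when absolute speed is available. In that case integral control achieves quadratic forms of string stability [5,7]. It can also keep the error variance per vehicle bounded, because integrated speed substitutes for position [16,17]. One may therefore expect that the position reference in [14] can be dropped.

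The main contribution of this paper is to show that, for peak errors, dropping it has a cost, and to determine that cost up to a constant factor. We treat time-invariant controllers with bounded gains and one integrator per vehicle, whose coupling to the two adjacent gaps is odd and monotone. The class contains every bounded tuning of the case study in [14] in which the two position reference gains are zero. We prove the following.

- With time constant and overshoot at most $N^p$, $p\ge3$, the optimal disturbance gain in this class is $\Theta(1+\log N/\log p)$.
- In this class, a disturbance bound independent of $N$ requires a convergence time of at least $\exp(N^\alpha)$ for some $\alpha>0$, and every $\alpha>0$ suffices.
- One additional gap measurement at every second vehicle reduces that time to $O(N^6)$.

We know of no earlier lower bound of this kind that allows absolute speed, integral action and non-identical nonlinear couplings together.

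Several ingredients have precedents. Gaining a fixed amount on each of a sequence of nested intervals is the pattern of the lower bounds for gradient clock synchronisation [3,8]. For identical symmetric linear couplings, the logarithm reflects the classical failure of maximal regularity in the supremum norm (see [1]). Non-identical bandwidths are exploited in platoons in [10], and our gains follow a recursion of the type used in binomial checkpointing [6].

Section 2 formulates the problem. Section 3 proves the lower bound and gives the two designs. Section 4 contains a case study, and Section 5 concludes.

## 2 Notation and Problem Formulation

### 2.1 Notation

We write $|\cdot|$ for the maximum norm of a vector and the induced matrix norm, and $|\cdot|_1$ for the sum of absolute values. For a signal, $\|w\|=\sup_t|w(t)|$. An *interval* $J$ is a nonempty set of consecutive integers in $[1,N]$, and $\#J$ is its size. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones, and $\log$ is the natural logarithm.

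### 2.2 Problem Formulation

The reference moves at constant speed and the desired spacings are constant. Let $e_i$ be the deviation of vehicle $i$ from its desired position, with $e_0=0$. The dynamics are

$$\ddot e_i=u_i+\bar w_i+w_i(t),\qquad i=1,\dots,N,\tag{1}$$

where $\bar w$ is constant and $w$ is bounded and piecewise continuous. The speed errors are $v_i=\dot e_i$ and the gap errors are $s_i=e_{i-1}-e_i$, so that $e_i=-\sum_{j\le i}s_j$. We set $v_0=v_{N+1}=s_{N+1}=0$.

We study controllers of the form

$$u_i=H_i(s,v)+\zeta_i,\qquad \dot\zeta_i=G_i(s_i,s_{i+1},v_{i-1},v_i,v_{i+1}).\tag{2}$$

The functions may depend on both $i$ and $N$. Put $g_i(a,b)=G_i(a,b,0,0,0)$, where $g_N$ does not depend on $b$, and let $g_0=0$. We impose two conditions.

**A1.** Each $H_i$ and $G_i$ is locally Lipschitz, and its absolute value is at most $\Lambda$ times the maximum norm of its argument. The constant $\Lambda\ge1$ is independent of $N$.

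**A2.** Each $g_i$ satisfies $g_i(-a,-b)=-g_i(a,b)$. Either $g_i$ or $-g_i$ is nondecreasing in $a$ and nonincreasing in $b$.

Let $x=(e,v)$ and $z=(e,v,\zeta+\bar w)$. Without a position reference the convergence time must grow with $N$, as shown after Proposition 4. We therefore make it explicit.

**Definition (DSS on a Time Scale).** A family of controllers, one for each $N$, is *DSS on the time scale $T_N>0$* if there are $\gamma\in\mathcal{KL}$ and $\beta\in\mathcal K$, independent of $N$, such that all solutions satisfy

$$|x(t)|\le\gamma\big(|z(0)|,\,t/T_N\big)+\beta(\|w\|),\qquad t\ge0.\tag{3}$$

We also use the quantitative form

$$|x(t)|\le K\exp(-t/T)\,|z(0)|+\Gamma\|w\|.\tag{4}$$

With the position reference, [14] obtains (4) with $K$, $T$ and $\Gamma$ independent of $N$. Our problem is to find which $T_N$ in (3), and which pairs $(\Gamma,T)$ in (4), remain possible under (2).

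## 3 Controller Design

### 3.1 Necessary Conditions for String Stability

Assume A1 and A2 in this subsection, and fix an amplitude $r>0$.

The idea is as follows. When a block of vehicles is displaced by $r$, its integrators record the displacement. A bounded disturbance can erase this record in a smaller block by suitably shaping the gaps. That block can then be displaced again at no extra cost.

We call a vector $s\in\mathbb R^N$ a *pattern* and write $g(s)=(g_i(s_i,s_{i+1}))_{i=1}^N$, with components $g_i(s)$. This is the rate of change of the integrators when the platoon rests with gap errors $s$. For an interval $J$ define

$$\rho(J)=\min\Big\{|g(s)|:\ s\ge0,\ \operatorname{supp}s\subset J,\ \sum_js_j=r\Big\}.\tag{5}$$

Vehicle $i$ *touches* $J$ if $i\in J$ or $i+1\in J$. If $J=[a,b]$ and $\#J\ge3$, its *halves* are $[a,m-1]$ and $[m+1,b]$, where $m=\lfloor(a+b)/2\rfloor$.

A half $I$ of $J$ is *$\lambda$-adjustable* if the following holds. For any numbers $c_i\in[-\lambda,\lambda]$ assigned to the vehicles touching $I$, there is a pattern $y$ supported in $J$ such that $|y|_1\le r$, $|g(y)|\le\lambda$, and $g_i(y)=c_i$ for those vehicles.

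**Proposition 1 (Static Patterns).**

*(i) Suppose $X\ge0$, $|g(X)|\le\lambda$ and $|\eta|\le|X|_1$. Then there is a pattern $s$ with $|s_j|\le X_j$, $\sum_js_j=\eta$, $|s|_1=|\eta|$ and $|g(s)|\le\lambda$.*

*(ii) If $\#J\ge3$ and $0<\lambda<\rho(J)$, then at least one half of $J$ is $\lambda$-adjustable.*

**Proof.** Neither statement changes if some $g_i$ is replaced by $-g_i$. So assume that every $g_i$ is nondecreasing in its first argument and nonincreasing in its second. Put $X_{N+1}=0$.

(i) Let $S_m$ be the compact set of $(s_m,\dots,s_{N+1})$ with $0\le s_j\le X_j$ for all $j\ge m$ and $|g_j(s_j,s_{j+1})|\le\lambda$ for $m\le j\le N$. For $0\le s_{m+1}\le X_{m+1}$ we have

$$g_m(0,s_{m+1})\le0,\qquad g_m(X_m,s_{m+1})\ge g_m(X)\ge-\lambda .$$

The admissible values of $s_m$ therefore form a nonempty segment. Thus the projection $S_m\to S_{m+1}$ is onto and has connected fibres. By compactness, $S_m$ is connected whenever $S_{m+1}$ is.

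Since $S_{N+1}$ is a point, $S_1$ is connected. It contains $0$ and $X$, so the sum of the entries takes every value in $[0,|X|_1]$. Negative $\eta$ follows from oddness.

(ii) Consider the patterns $s\ge0$ supported in $J$ with $|g(s)|\le\lambda$. By (i) and $\lambda<\rho(J)$, they all have sum less than $r$. They form a nonempty compact set, so one of them, $X$, has maximal sum.

Increasing $X_j$ can only raise $g_j$ and lower $g_{j-1}$. Maximality and continuity give

$$g_j(X)=\lambda\quad\text{or}\quad g_{j-1}(X)=-\lambda\qquad\text{for each }j\in J.\tag{6}$$

If $g_m(X)=\lambda$, applying (6) for $j=m+1,\dots,b$ gives $g_i(X)=\lambda$ for $m\le i\le b$. These are the vehicles touching the rear half. Otherwise, applying (6) for $j=m,m-1,\dots,a$ gives $g_i(X)=-\lambda$ for $a-1\le i\le m-1$. These are the vehicles touching the front half.

In the first case choose $y_N,\dots,y_1$ successively, with $|y_i|\le X_i$. Given $|y_{i+1}|\le X_{i+1}$, A2 implies

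$$g_i(X_i,y_{i+1})\ge g_i(X),\qquad g_i(-X_i,y_{i+1})\le-g_i(X).$$

Hence the range of $g_i(\cdot,y_{i+1})$ on $[-X_i,X_i]$ meets $[-\lambda,\lambda]$, and contains it when $g_i(X)=\lambda$. A suitable $y_i$ therefore exists.

In the second case take $y_1=0$ and choose $y_2,\dots,y_{N+1}$ successively in the same way, using

$$g_i(y_i,X_{i+1})\le g_i(X),\qquad g_i(y_i,-X_{i+1})\ge-g_i(X).$$

In both cases $y$ is supported in $J$ and $|y|_1\le|X|_1<r$. ∎

Write $\rho_*=\rho([1,N])$. For the next two propositions, suppose that $P\ge1$ satisfies

$$\rho_*\ge\Lambda rN^{1-P},\qquad\text{and put}\qquad h=\Big\lfloor\frac{\log N}{4\log(28P)}\Big\rfloor.\tag{7}$$

Let $\tau_0(J)=\Lambda r/\rho(J)$. It is finite by (7) and at least $1$ by A1. Define the *holding time* $\tau(J)$ as the largest sum of $\tau_0$ over a family of disjoint subintervals of $J$.

Then $\tau\ge1$ and $\tau([1,N])\le N\Lambda r/\rho_*\le N^P$. Also, $\tau$ is superadditive: the holding times of disjoint subintervals of $J$ sum to at most $\tau(J)$.

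**Proposition 2 (Nested Intervals).** *Under (7) there are intervals $F_k<J_k<R_k$, $k=1,\dots,h$, with the following properties, where $U_k$ is the smallest interval containing all three.*

*(a) No vehicle touches two of $F_k,J_k,R_k$.*

*(b) $\tau(J_k)\le\min\{\tau(F_k),\tau(R_k)\}$.*

*(c) For $k<h$, $U_{k+1}$ lies in a $\lambda_k$-adjustable half of $J_k$, where $\lambda_k=16\Lambda r/(17\tau(J_k))$.*

**Proof.** Let $\Psi(J)=\#J\cdot\tau(J)^{-1/(2P)}$, so that $\Psi(J)\le\#J$. Call $J$ *tight* if no subinterval has larger $\Psi$. Put $n=\lceil64P^2\rceil$ and $M=(28P)^2\ge12n$.

Suppose $J$ is tight and $\Psi(J)\ge M$, and take either half of $J$. This half has at least $\#J/3$ elements. It therefore contains consecutive blocks $B_1,\dots,B_n$ of length $\ell=\lfloor\#J/(3n)\rfloor$. Since $\#J\ge M\ge12n$,

$$\ell-2\ge\frac{\#J}{3n}-3\ge\frac{\#J}{12n}\ge\frac{\#J}{M}\ge1 .$$

Tightness gives $\tau(B_j)\ge M^{-2P}\tau(J)$, and superadditivity gives $\sum_j\tau(B_j)\le\tau(J)$.

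Consider the indices with $\tau(B_j)>\sum_{l<j}\tau(B_l)$. At each such $j\ge2$ the partial sum more than doubles, so there are at most $1+2P\log_2M$ such indices. The same bound holds for the indices with $\tau(B_j)>\sum_{l>j}\tau(B_l)$. Since

$$2+4P\log_2M\le2+8P(5+P)<n,$$

some $j$ is of neither kind.

Let $F$ and $R$ be the unions of the blocks before and after $B_j$. Remove the two endpoints of $B_j$, and let $J'$ maximise $\Psi$ among the subintervals of what remains. Then $(F,J',R)$ satisfies (a) and (b), $J'$ is tight, and

$$\Psi(J')\ge(\ell-2)\,\tau(J)^{-1/(2P)}\ge\Psi(J)/M .$$

Start from an interval $J_0$ that maximises $\Psi$, so that $\Psi(J_0)\ge\sqrt N\ge M^h$. The step above can then be made $h$ times. In $J_0$ use either half. In $J_k$ with $k\ge1$, use the half supplied by Proposition 1(ii), which applies because $\lambda_k<\Lambda r/\tau_0(J_k)=\rho(J_k)$. ∎

We now construct the disturbance.

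**Proposition 3 (Drift under Bounded Disturbances).** *Under A1, A2 and (7), there is a disturbance with $\bar w=0$ and $\|w\|\le200\Lambda r$ that takes the closed loop from $z=0$ to a state with $|e|\ge r\max\{1,h\}$.*

**Proof.** Take any $C^1$, piecewise $C^2$ motion $e(t)$ on a finite time interval, starting from rest at $0$, and let $\zeta_i(t)=\int_0^tG_i$. This is the solution of (1)–(2) for

$$w=\ddot e-H(s,v)-\zeta,\tag{8}$$

with $w=0$ afterwards. It suffices to prescribe a motion for which (8) is small.

A *move* from a pattern $s$ to a pattern $s'$ is the path $s+\sigma(t)(s'-s)$, $0\le t\le1$. Here $\sigma=2t^2$ for $t\le1/2$ and $\sigma=1-2(1-t)^2$ otherwise, so $|\dot\sigma|\le2$ and $|\ddot\sigma|\le4$. If $h=0$, one move displacing vehicle $N$ by $r$ proves the claim. Assume $h\ge1$.

*Holds.* Let $F$ be an interval and $|\eta|\le r$. Choose subintervals $F^1<F^2<\cdots$ attaining $\tau(F)$. By Proposition 1(i), there is a pattern $s^l$ supported in $F^l$ with sum $\eta$, $|s^l|_1\le r$ and $|g(s^l)|\le\rho(F^l)$.

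A *hold of height $\eta$ on $F$* rests at $s^1$, moves to $s^2$, rests there, and so on. The rest at $s^l$ lasts at most $17\tau_0(F^l)$. With the first $l$ patterns, a hold can have any duration between $l-1$ and $l-1+17\sum_{j\le l}\tau_0(F^j)$. These ranges overlap, so every duration up to $17\tau(F)$ is available.

*The motion.* We take $s=\sum_{k=1}^hs^{(k)}$ and proceed in $h$ consecutive stages. The term $s^{(k)}$ is zero before stage $k$. Stage $k$ uses a pattern $y^k$, specified below, which is supported in $J_k$ and has $|y^k|_1\le r$. It acts on $s^{(k)}$ in three steps.

1. A move installs $y^k$, together with the first pattern of a hold of height $-\sum_jy^k_j$ on $R_k$.
2. For time $17\tau(J_k)$, the pattern $y^k$ is kept and this hold runs.
3. A move replaces $s^{(k)}$ by the first patterns of a hold of height $-r$ on $F_k$ and a hold of height $r$ on $R_k$.

The last two holds then run until the end of stage $h$. Properties (b) and (c) give $3\tau(J_{k+1})\le\tau(J_k)$, so the remaining time is

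$$\sum_{l>k}\big(17\tau(J_l)+2\big)\le\tfrac{19}{2}\,\tau(J_k).$$

By (b), all holds have admissible durations.

*Kinematic bounds.* At all times $s^{(k)}$ has zero sum, is supported in $U_k$, and satisfies

$$|s^{(k)}|_1\le2r,\qquad|\dot s^{(k)}|_1\le8r,\qquad|\ddot s^{(k)}|_1\le16r .$$

It affects the arguments of $G_i$ only if vehicle $i$ touches $U_k$.

Let $i$ touch $J_k$. After stage $k$, property (a) shows that $s^{(k)}$ adds the constant $r$ to each of $e_{i-1},e_i,e_{i+1}$. It then has no effect on the arguments of $G_i$. Since $U_l\subset J_k$ for $l>k$, at most one term $s^{(k)}$ affects the arguments of any given $G_i$ at any time. Consequently

$$|s|\le2r,\quad|v|\le8r,\quad|\ddot e|\le16r,\quad|H_i|\le8\Lambda r,\quad|G_i|\le8\Lambda r .$$

At the end, the vehicles touching $J_h$ have $e_i=hr$.

*Effect of a hold.* The sum of the gap errors is constant during a hold. The move from $s^l$ to $s^{l+1}$ therefore affects $G_i$ only if $i$ touches the smallest interval containing $F^l\cup F^{l+1}$. This occurs for at most three values of $l$.

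A vehicle also touches at most two of the $F^l$. Each corresponding rest changes its integrator by at most $17\tau_0(F^l)\rho(F^l)=17\Lambda r$. Thus a hold changes any integrator by at most

$$(3\cdot8+2\cdot17)\Lambda r=58\Lambda r .$$

*Choice of $y^k$.* We maintain the following property: at the start of stage $k$, every vehicle touching $U_k$ has $|\zeta_i|\le16\Lambda r$. It holds for $k=1$.

For $k<h$, use (c) to choose $y^k$ with $|g(y^k)|\le\lambda_k$ and

$$g_i(y^k)=-\frac{\zeta_i}{17\tau(J_k)}$$

for the vehicles touching the adjustable half. Here $\zeta_i$ is the value at the start of the stage, so these targets lie in $[-\lambda_k,\lambda_k]$.

By (a), these vehicles and their neighbours are at rest during step 2. Thus $\dot\zeta_i=g_i(y^k)$, and step 2 cancels the initial value of $\zeta_i$ exactly. Only the contributions of the two moves remain, and they total at most $16\Lambda r$. The property therefore holds for $k+1$. For $k=h$ take $y^h=0$.

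*The disturbance bound.* Consider a vehicle touching $U_k$. In step 2 its integrator changes by at most $16\Lambda r$ if it touches $J_k$, and by at most $58\Lambda r$ otherwise. Hence $|\zeta_i|\le(16+16+58)\Lambda r$ throughout stage $k$.

If the vehicle does not touch $U_{k+1}$, it is afterwards affected by at most one hold. Vehicles not touching $U_1$ keep $\zeta_i=0$. Therefore $|\zeta|\le148\Lambda r$ at all times, and (8) gives

$$\|w\|\le16r+8\Lambda r+148\Lambda r\le200\Lambda r.\qquad∎$$

It remains to relate $\rho_*$ to the convergence time.

**Proposition 4 (Necessary Conditions for DSS).** *Let the controllers (2) satisfy A1 and A2.*

*(i) If $N\ge16$, $p\ge3$, and (4) holds with $K\le T=N^p$, then*

$$\Gamma\ge\frac1{600\Lambda}\Big(1+\frac{\log N}{4\log(140\Lambda p)}\Big).\tag{9}$$

*(ii) If the family is DSS on the time scale $T_N$, then $T_N\ge\exp(N^\alpha)$ for all large $N$, where $\alpha=1/(4\beta(200\Lambda)+4)$.*

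**Proof.** Let $X$ attain $\rho_*$. The frozen platoon $s\equiv X$, $v\equiv0$ is a solution on $[0,t_1]$ for

$$\bar w=0,\qquad\zeta(0)=-H(X,0),\qquad w(t)=-t\,g(X).$$

With $w=0$ after $t_1$, it satisfies

$$|x(t_1)|=r,\qquad|z(0)|\le\Lambda r,\qquad\|w\|\le t_1\rho_*.\tag{10}$$

(i) We may assume $\Gamma\le N$, since otherwise (9) is immediate. Take $t_1=T\log(2\Lambda T)\le2\Lambda T^2$. Then (4) and (10) give $\Gamma t_1\rho_*\ge r/2$. Hence

$$N\Lambda r/\rho_*\le4\Lambda^2N^2T^2\le T^{5\Lambda},$$

and (7) holds with $P=5\Lambda p$. Proposition 3 and (4) give $200\Lambda\Gamma\ge\max\{1,h\}$. Finally, $\max\{1,\lfloor a\rfloor\}\ge(1+a)/3$ for $a\ge0$, which yields (9).

(ii) Take $r=1$. Choose $t_*,\varepsilon>0$ with $\gamma(\Lambda,t_*)\le1/2$ and $\beta(\varepsilon)<1/2$. With $t_1=t_*T_N$, (3) and (10) give $\rho_*>\varepsilon/(t_*T_N)$.

For $N\ge2$, define $P$ by $N^{P-1}=\Lambda t_*T_N/\varepsilon$. Then $P\ge1$, because $\rho_*\le\Lambda$, and (7) holds. Proposition 3 gives $h\le\beta(200\Lambda)$, so $28P>N^\alpha$. Since $\log T_N=(P-1)\log N+O(1)$, the claim follows. ∎

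The same frozen solution with $X_j=1/N$ shows that (3) forces $T_N\ge cN$ for some $c>0$. This needs only A1, and holds even if $G_i$ depends on all gaps.

For $C^1$ controllers, (4) and A1 pass to the linearisation at the origin. Part (i) then needs no oddness or global monotonicity: the local condition $\partial_ag_i(0,0)\,\partial_bg_i(0,0)\le0$ can replace A2.

### 3.2 String Stable Control without Position Reference

We now show that (9) has the correct order. For a matrix $L$, consider the controller

$$u=-2v-L(v+2e)+\zeta,\qquad\dot\zeta=-v-Le,\tag{11}$$

and the auxiliary system

$$\dot y=-Ly+w,\qquad y(0)=0.\tag{12}$$

As in [14], a change of coordinates absorbs the constant disturbance.

**Proposition 5 (Reduction to First Order).** *Suppose that (12) satisfies $\|\dot y\|\le\Gamma\|w\|$ for all $w$, and that $|\exp(-tL)|\le K_0\exp(-t/T)$ with $T\ge2$. Then (1) with (11) satisfies (4) with $K=2+4(2+3|L|)K_0$.*

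**Proof.** Let $\varphi=\zeta+\bar w+e-L(v+2e)$. Substitution gives

$$\ddot e+2\dot e+e=\varphi+w,\qquad\dot\varphi=-L(\varphi+w).$$

Therefore $\varphi+w=\exp(-tL)\varphi(0)+\dot y$, where $|\varphi(0)|\le(2+3|L|)|z(0)|$.

The impulse responses from $\varphi_i+w_i$ to $e_i$ and $v_i$ are $t\exp(-t)$ and $(1-t)\exp(-t)$. Their $L_1$ norms are at most $1$, and at most $4$ after multiplication by $\exp(t/2)$. The free response of $x$ is bounded by

$$(1+2t)\exp(-t)|x(0)|\le2\exp(-t/2)|x(0)|.$$

Adding the free response and the responses to $\exp(-tL)\varphi(0)$ and $\dot y$ gives (4). ∎

Take $(Ly)_i=(y_i-y_{i-1})/\theta_i$, with $y_0=0$ and $\theta_i\ge1$. Then (11) becomes the predecessor-following controller

$$u_i=-2v_i+\frac{v_{i-1}-v_i+2s_i}{\theta_i}+\zeta_i,\qquad\dot\zeta_i=-v_i+\frac{s_i}{\theta_i}.\tag{13}$$

It has the form (2) and satisfies A1 and A2 with $\Lambda=6$.

In (12), the impulse response $f_{ij}$ from $w_j$ to $y_i$ is zero for $j>i$. For $j\le i$, it is $\theta_j$ times the convolution of the exponential densities with means $\theta_j,\dots,\theta_i$.

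Convolutions of log-concave densities are log-concave [12], so $f_{ij}$ is unimodal. Its total variation on $\mathbb R$ is thus twice its maximum. A convolution of densities is bounded by the maximum of any one of them, and so

$$\int_0^\infty f_{ij}=\theta_j,\qquad\operatorname{Var}f_{ij}\le\frac{2\theta_j}{\max_{j\le l\le i}\theta_l},\qquad\|\dot y_i\|\le\|w\|\sum_{j\le i}\operatorname{Var}f_{ij}.\tag{14}$$

We choose the $\theta_i$ to keep the last sum small. Define finite sequences $W(h,D)$, empty if $h=0$ or $D=0$, by the concatenation

$$W(h,D)=\big(W(h,D-1),\ 4^{D-1},\ W(h-1,D-1)\big).$$

For example, $W(2,3)=(1,4,1,16,1,4)$.

**Proposition 6 (Order-Optimal Design).** *Let $N\le\sum_{j=1}^h\binom Dj$, and let $\theta_1,\dots,\theta_N$ be the first $N$ entries of $W(h,D)$. Then (13) satisfies (4) with*

$$K=66,\qquad T=4^D,\qquad\Gamma=3h .$$

*For $N\ge16$ and $p\ge3$, one can choose $h$ and $D$ so that $T\le N^p$ and $\Gamma\le3+12\log N/\log p$.*

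**Proof.** By induction on $D$, the sequence $W(h,D)$ has $\sum_{j=1}^h\binom Dj$ entries, and their sum is at most $4^D/2$. We claim that for every position $i$,

$$\sum_{j\le i}\frac{\theta_j}{\max_{j\le l\le i}\theta_l}\le\frac{3h}2 .$$

If $i$ lies in the first part of the concatenation, this is the induction hypothesis. Otherwise the last part contributes at most $3(h-1)/2$, the middle entry at most $1$, and the first part at most $(4^{D-1}/2)/4^{D-1}=1/2$. The claim follows, and (14) gives $\|\dot y\|\le3h\|w\|$.

The matrix $\exp(-tL)$ is nonnegative. Its $i$th row sum is the probability that a sum of independent exponential variables with means $\theta_1,\dots,\theta_i$ exceeds $t$. Since $\sum_l\theta_l\le T/2$, Markov's inequality bounds this by

$$\exp(-t/T)\prod_l(1-\theta_l/T)^{-1}\le2\exp(-t/T).$$

Proposition 5 applies with $K_0=2$ and $|L|\le2$.

For the last assertion take $D=\lfloor\frac p2\log_2N\rfloor$. Then $4^D\le N^p$ and $D\ge\log_2N+1$.

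- If $p<16$, take $h=\lfloor\log_2N\rfloor+1$. The sequence has at least $2^h-1\ge N$ entries.
- If $p\ge16$, take $h=\lceil2\log N/\log p\rceil\le\log_2N$. Then $D/h\ge p/4\ge\sqrt p$, and $\binom Dh\ge(D/h)^h\ge N$.

In both cases $h\le1+4\log N/\log p$. ∎

Combining the two bounds gives the main result.

**Corollary 7 (Gain versus Convergence Time).** *Fix $\Lambda\ge6$, and consider the controllers (2) that satisfy A1 and A2.*

*(i) For $N\ge16$ and $p\ge3$, let $\Gamma^\star(N,p)$ be the infimum of the gains $\Gamma$ attainable in (4) with $K\le T=N^p$. There is $c>0$, depending only on $\Lambda$, such that*

$$c\Big(1+\frac{\log N}{\log p}\Big)\le\Gamma^\star(N,p)\le12\Big(1+\frac{\log N}{\log p}\Big).$$

*(ii) DSS on the time scale $T_N$ is attainable if and only if $T_N\ge\exp(N^\alpha)$ for some $\alpha>0$ and all large $N$.*

**Proof.** Part (i) and the necessity in (ii) follow from Propositions 4 and 6.

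For sufficiency, $p=\log T_N/\log N$ exceeds $\max\{3,N^{\alpha/2}\}$ for large $N$. Proposition 6 then gives (4) with $K=66$, $T=T_N$ and $\Gamma\le3+24/\alpha$. For the finitely many remaining $N$, use any design from Proposition 6 and enlarge $\gamma$ and $\beta$. ∎

### 3.3 String Stable Control with One Additional Gap

The restriction to adjacent gaps in Corollary 7 is essential. In the next design, the even vehicles correct their positions very slowly. The odd vehicles pass the accumulated position error down the string, encoded in small offsets from the even ones.

**Proposition 8 (DSS on a Polynomial Time Scale).** *For every $N\ge2$ there is a linear controller, with one integrator per vehicle and satisfying A1 with $\Lambda=14$, for which (4) holds with*

$$\Gamma=23,\qquad T=11N^6,\qquad K=6000 .$$

*Each vehicle uses its own speed error and the adjacent gaps with their rates. Odd vehicles also use the gap ahead of their predecessor and its rate. No controller state is communicated.*

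**Proof.** Let $n=\lfloor N/2\rfloor$, and let $2^{\nu(k)}$ be the largest power of $2$ dividing $k$. For $k=1,\dots,n$ put

$$\theta_k=16^{\nu(k)}\le n^4,\qquad b_k=\frac{4^{\nu(k)}}{n^2}\in[n^{-2},1],\qquad\xi_k=y_{2k-1}-(1-b_k)y_{2k},$$

with $b_0=1$ and $\xi_0=0$. Define $L$ by requiring that $\dot y=-Ly$ reads

$$\dot\xi_k=\frac1{\theta_k}\Big(\frac{b_k}{b_{k-1}}\xi_{k-1}-\xi_k\Big),\qquad\dot y_{2k}=n^{-4}(\xi_k-b_ky_{2k}),\tag{15}$$

together with $\dot y_N=y_{N-1}-y_N$ if $N$ is odd.

For $y=e$ we have $\xi_k=s_{2k}+b_ke_{2k}$. With $s_0=0$, it follows that

$$\begin{aligned}-(Le)_{2k}&=n^{-4}s_{2k},\\-(Le)_{2k-1}&=\frac{b_k}{\theta_kb_{k-1}}s_{2k-2}+\frac{b_k}{\theta_k}s_{2k-1}-(1-b_k)\big(\theta_k^{-1}-n^{-4}\big)s_{2k}.\end{aligned}$$

Every coefficient has absolute value at most $1$. Hence $|L|\le6$, and (11) uses only the stated measurements and satisfies A1 with $\Lambda=14$.

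Now consider (12) with $\|w\|\le1$. The equation for $\xi_k$ acquires an input bounded by $2$. The variables $\xi_k/b_k$ form a chain of the type considered in (14). The impulse response from input $j$ to $\xi_i$ is therefore $(b_i/b_j)f_{ij}$. Its integral is $4^{\nu(i)+\nu(j)}$, and its total variation is at most

$$2\cdot4^{\nu(i)+\nu(j)}\,16^{-\mu},\qquad\mu=\max_{j\le l\le i}\nu(l).$$

An interval on which $\nu\le\mu$ contains at most $2^{\mu-a}$ integers with $\nu=a$. The sum of $4^{\nu(j)}$ over it is thus at most $2\cdot4^\mu$. Grouping the indices $j\le i$ by their value of $\mu$ gives

$$\|\dot\xi_i\|\le8\sum_{\mu\ge\nu(i)}4^{\nu(i)-\mu}<11 .$$

Applying the same count to $[1,n]$ gives $\|\xi_i\|\le2\cdot n^2\cdot2n^2=4n^4$.

By (15), $y_{2k}$ obeys a stable scalar equation with rate $n^{-4}b_k\ge n^{-6}$ and input $n^{-4}\xi_k+w_{2k}$, which is bounded by $5$. Thus $\|\dot y_{2k}\|\le10$ and $\|y_{2k}\|\le5n^6$. It follows that $\|\dot y_{2k-1}\|\le21$ and $\|y_{2k-1}\|\le9n^6$. If $N$ is odd, the last vehicle adds at most $2$ and $1$ to these bounds. By linearity,

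$$\|\dot y\|\le23\|w\|,\qquad\|y\|\le10n^6\|w\|.$$

The decay rate follows by the Datko–Pazy argument [11, Section 4.4]. A constant input $c$ gives $\dot y=\exp(-tL)c$, so $|\exp(-tL)|\le23$. The input $\exp(-tL)c$ gives $y=t\exp(-tL)c$, so $|\exp(-tL)|\le230n^6/t$.

At $T=11N^6\ge690n^6$ this is at most $1/3$. The semigroup property yields $|\exp(-tL)|\le69\exp(-t/T)$, and Proposition 5 completes the proof. ∎

## 4 Case Study

Consider the controller simulated in [14], with its two position reference gains set to zero. After absorbing the integral gain, its integrator coupling is

$$g_i(a,b)=\phi_i(a)-\varepsilon_i\phi_i(b),\qquad\phi_i(a)=A_i\tanh(B_ia),\qquad\varepsilon_i\in[0,1].$$

Condition A2 holds for every choice of gains, and A1 holds when they are uniformly bounded. The lower bounds therefore apply to every such tuning, including tunings that depend on $i$ and $N$.

For fixed identical gains $A_i=A>0$ and $B_i=B>0$, no hypothesis on convergence is needed. Put $\kappa=\phi(r)/r$, so that $\phi(a)\ge\kappa a$ on $[0,r]$. A pattern attaining $\rho_*$ satisfies $\phi(s_i)\le\rho_*+\phi(s_{i+1})$, and hence $\phi(s_i)\le N\rho_*$. Summing over $i$ gives $\rho_*\ge\kappa r/N^2$.

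Thus (7) holds with $P=4$ once $N\ge\Lambda/\kappa$. A disturbance bounded by $200\Lambda r$ then produces a position error of at least $r\lfloor(\log N)/19\rfloor$. Since $r$ is arbitrary, disturbances of any fixed positive amplitude cause errors that are unbounded in $N$.

The table shows the guarantees of Proposition 6 for $N=100$.

| $h$ | $D$ | Length of $W(h,D)$ | Gain $\Gamma$ | Time constant $T$ |
|---|---|---|---|---|
| 1 | 100 | 100 | 3 | $4^{100}$ |
| 2 | 14 | 105 | 6 | $4^{14}$ |
| 3 | 9 | 129 | 9 | $4^{9}$ |
| 5 | 7 | 119 | 15 | $4^{7}$ |

The constants have not been optimised. In particular, (9) establishes a growth rate and is numerically weak at practical platoon lengths.

## 5 Conclusion

We determined the cost of removing the position reference from the integral controller of [14], for time-invariant couplings satisfying A1 and A2. The best gain with time constant and overshoot at most $N^p$, $p\ge3$, is of order $1+\log N/\log p$. A bound independent of $N$ needs a convergence time of at least $\exp(N^\alpha)$ for some $\alpha>0$. One additional gap at every second vehicle gives such a bound in polynomial time.

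The lower bounds concern errors relative to the reference, as in [14], and make no claim about gap errors alone. They do not cover time-varying or general non-monotone couplings. The designs assume exact measurements. With the additional gap, the best time scale lies between orders $N$ and $N^6$, and its exact order remains open.
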